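# Self-correcting exchange rules in model-based derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a model-based derivative-free algorithm adds a point to its interpolation set, an older point must leave. The usual choice maximizes the modulus of a Lagrange polynomial times the $q$-th power of a distance. We ask for which $q$ this choice alone protects a trust-region method that expands its radius after every success and shrinks it after every failure, whatever the geometry. The answer is $1<q<\infty$. For these exponents, with geometry steps confined to the criticality test, an $O(\epsilon)$-critical point is found in $O(\epsilon^{-\max\{2,\,q/(q-1)\}})$ evaluations. This holds for linear or quadratic models with bounded Hessians, when the objective is bounded below and has a Lipschitz gradient. Planar examples with linear models give the converse. The method can fail if $q\le1$. If $1<q\le2$, the bound is attained for suitable parameters and inexact steps satisfying the Cauchy condition. If $q=\infty$, so that the farthest point is discarded, the method converges to non-stationary points on an open set of strongly convex problems and starting data, for a range of radius factors.

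**Keywords:** derivative-free optimization, geometry of the interpolation set, Lagrange polynomials, worst-case complexity.

## 1 Introduction

Model-based methods for derivative-free optimization minimize an interpolating polynomial within a trust region (see Conn, Scheinberg and Vicente, 2009). A step may fail because the region is too large or because the interpolation points are badly placed. In the second case, shrinking the region may drive the radius to zero far from any solution. The standard theory therefore reduces the radius only after the geometry has been certified, at the price of additional evaluations. The $O(\epsilon^{-2})$ complexity bounds of Garmanjani, Júdice and Vicente (2016) and Chaudhry and Scheinberg (2025) are of this kind. The Powell-style methods of Chaudhry, Scheinberg and Sun (2026) likewise hold the radius while the model is being improved. Menickelly (2023) avoids geometry improvement by randomization.

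Fasano, Morales and Nocedal (2009) obtained good numerical results by shrinking the radius after every failure and discarding the farthest point. Scheinberg and Toint (2009) gave two examples in which this method fails after its interpolation set has become exactly singular. They also proved that geometry steps can be confined to the criticality test. Their algorithm sorts the points into far and close ones, and holds the radius fixed while rejected trial points improve the set.

One detail of that algorithm plays no part in its analysis. Its formulae (4.1)–(4.3) select the outgoing point $y$ by maximizing $\|y-x^+\|^2|\ell_y(x^+)|$, where $x^+$ is the trial point and $\ell_y$ is the Lagrange polynomial of $y$. Similar scores are used with exponent three by Powell (2002) and with exponent four by Cartis and Roberts (2019), both of whom put a floor under the distance. Is such a score already a self-correcting mechanism, so that the radius need never be held back? If it is, does the exponent matter?

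We answer both questions for the floored score with exponent $q$.

| Exponent | Behaviour with the classical radius update |
|---|---|
| $q\le1$ | The radius can collapse at a non-stationary point. |
| $1<q<2$ | $O(\epsilon^{-q/(q-1)})$ evaluations suffice, and this order can be attained. |
| $2\le q<\infty$ | $O(\epsilon^{-2})$ evaluations suffice. |
| $q=\infty$ | The radius can collapse on an open set of problems, with every set poised. |

The upper bounds assume a Lipschitz gradient, a lower bound on the objective and bounded model Hessians, and they retain a criticality test. The negative results use linear models in the plane. The lower bound in the second row uses particular parameters and inexact steps, while the last row uses exact steps and a range of radius factors. The square chosen by Scheinberg and Toint is thus the smallest exponent that guarantees the complexity order of steepest descent for all admissible parameters and steps. To our knowledge, the first three rows give the first analysis of the exponent, and the last gives the first failure of the farthest-point method that survives perturbation.

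The upper bounds rest on an inequality valid for arbitrary steps in the trust region: the geometric mean of the largest scores is bounded. Its proof combines the classical volume interpretation of Lagrange polynomials with a count of the ages of the points. Showing through a determinant that most iterations are good is reminiscent of the analysis of BFGS by Byrd and Nocedal (1989). The passage from "most iterations" to a complexity bound adapts the counting used for probabilistic models (Bandeira, Scheinberg and Vicente, 2014; Cartis and Scheinberg, 2018).

Section 2 introduces the framework and the exchange rules. Section 3 gives the examples for $q\le1$ and $q=\infty$. The complete algorithm is stated in Section 4 and analyzed in Section 5. Section 6 discusses the scope of the results.

## 2 Interpolation models and exchange rules

We consider the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{2.1}$$
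where only values of $f$ are available. Norms are Euclidean.

### 2.1 Lagrange polynomials and volumes

Fix $d\in\{1,2\}$. Let $N$ be the number of monomials of degree at most $d$ in $n$ variables, and let $\nu$ be the sum of their degrees. For a set $\mathcal Y$ of $N$ points, let $V(\mathcal Y)$ be the absolute determinant of the matrix of values of these monomials on $\mathcal Y$. The set is *poised* if $V(\mathcal Y)>0$. It then has Lagrange polynomials $\ell_y$, $y\in\mathcal Y$, and the interpolant of $f$ is $m=\sum_y f(y)\ell_y$. We have $\sum_y\ell_y=1$ and, by Cramer's rule,
$$V(\mathcal Y\setminus\{y\}\cup\{x\})=|\ell_y(x)|\,V(\mathcal Y). \tag{2.2}$$

Translating the set leaves $V$ unchanged, and dilating it by $\Delta$ multiplies $V$ by $\Delta^\nu$. Expanding the determinant for $(\mathcal Y-x)/\Delta$ therefore gives
$$V(\mathcal Y)\le N!\,\Delta^\nu\prod_{y\in\mathcal Y}\max\Big[1,\frac{\|y-x\|}{\Delta}\Big]^d \tag{2.3}$$
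for all $x$ and $\Delta>0$.

Finally, write $R_x(y)=f(y)-f(x)-\nabla f(x)^T(y-x)$. Since interpolation reproduces affine functions,
$$f-m=R_x-\sum_{y\in\mathcal Y}R_x(y)\,\ell_y . \tag{2.4}$$

### 2.2 A trust-region framework

At iteration $k$, the model $m_k$ interpolates $f$ on a set $\mathcal Y_k$ containing the iterate $x_k$. Its gradient and Hessian at $x_k$ are $g_k$ and $H_k$, and the Lagrange polynomials are $\ell_{k,y}$. The trial point must satisfy the Cauchy condition
$$\|x_k^+-x_k\|\le\Delta_k,\qquad m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm C}\|g_k\|\min\Big[\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\Big]. \tag{2.5}$$

> **Algorithm 1: A method without geometry steps**
>
> **Step 0: Initialization.** A poised set $\mathcal Y_0\ni x_0$, radii $0<\Delta_0\le\Delta_{\max}$, constants $\eta,\kappa_{\rm C}\in(0,1)$ and factors $0<\gamma_-<1<\gamma_+$ are given. Set $k=0$.
>
> **Step 1: Trial point.** Stop if $g_k=0$. Otherwise choose $x_k^+$ satisfying (2.5) and compute
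> $$\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(x_k)-m_k(x_k^+)}.$$
>
> **Step 2: Iterate and radius.** If $\rho_k\ge\eta$, the iteration is *successful*: set $x_{k+1}=x_k^+$ and $\Delta_{k+1}=\min[\gamma_+\Delta_k,\Delta_{\max}]$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_-\Delta_k$.
>
> **Step 3: Exchange.** Obtain $\mathcal Y_{k+1}$ from one of the rules below. Increase $k$ by one and return to Step 1.

**Rule R($q$), $0\le q<\infty$.** Fix $\Lambda\ge1$. The candidates for removal are the points of $\mathcal Y_k$, excluding $x_k$ if the iteration is unsuccessful. The *score* of a candidate is
$$w_k(y)=\max\Big[1,\frac{\|y-x_{k+1}\|}{\Delta_k}\Big]^q\,|\ell_{k,y}(x_k^+)|, \tag{2.6}$$
and $w_k$ denotes the largest score. If the iteration is successful or $w_k>\Lambda$, then $x_k^+$ replaces a candidate of largest score. Otherwise the set is unchanged.

At a successful iteration $w_k\ge1/N$, because the Lagrange polynomials sum to one. By (2.2), the rule therefore keeps every set poised.

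**Rule R($\infty$).** The trial point replaces a point of $\mathcal Y_k$ farthest from $x_k$, unless the iteration is unsuccessful and $x_k^+$ is at least as far from $x_k$. This is the rule of Fasano et al. (2009), as stated in Algorithm 1 of Scheinberg and Toint (2009).

## 3 Why the exponent matters

Both examples use $n=2$, linear models and the exact step $x_k^+=x_k-\Delta_kg_k/\|g_k\|$. In both, $\|g_k\|$ is bounded away from zero, so a criticality test with a small threshold would never be invoked.

### 3.1 Example 1: too little weight on distance

Let $q\le1$ and, writing $x=(t,z)$, take
$$f(t,z)=-8z+36\max[0,z-\tfrac12]^2 .$$
This function is convex and bounded below, and its gradient is Lipschitz continuous. Let $x_0=0$ and $\mathcal Y_0=\{0,a,b\}$, where
$$a=\frac{r}{\sqrt{10}}(3,-1),\qquad b=(0,1),\qquad \Delta_0<r\le1 .$$
The model gradient is $(3,1)$. For any radius $\Delta<r$, the trial point is
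$$x^+=\frac{\Delta}{\sqrt{10}}(-3,-1)=-\frac{\Delta}{r}\,a-\frac{2\Delta}{\sqrt{10}}\,b,$$
and it is rejected because $f(x^+)>f(0)$. The scores satisfy
$$w(b)=\frac{2}{\sqrt{10}}\Delta^{1-q}<\Big(\frac\Delta r\Big)^{1-q}=w(a)\le1 .$$
The set never changes, and the iterates remain at the non-stationary origin.

Forcing an exchange does not help. It removes $a$ and produces the mirror image of the same configuration, with $r$ replaced by $\Delta$. The misleading point $b$ stays forever.

### 3.2 Example 2: all the weight on distance

The opposite extreme fails for a different reason. An accurate linear model produces a step almost parallel to the preceding successful one. If the point off that line is then discarded, the next model is poor and its step fails. The failure repairs the geometry, and the cycle starts again with a smaller radius. We show that this cycle can be attracting.

**Theorem 3.1** *Let $\eta\in(0,1)$, $1<\gamma_+\le2$ and*
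$$\tfrac12(\sqrt5-1)<\lambda\stackrel{\rm def}{=}\gamma_+\gamma_-<1 .$$
*There are a strongly convex quadratic $f_*$ on $\mathbb R^2$ and data $(x_0,\mathcal Y_0,\Delta_0)$ for which Algorithm 1, with linear models, exact steps and rule R($\infty$), behaves as follows: every $\mathcal Y_k$ is poised, $\inf_k\|g_k\|>0$, and $x_k$ converges to a non-stationary point.*

*The same holds for all sufficiently close data and all $f\in C^2$ for which $\|\nabla(f-f_*)(x_0)\|$ and $\sup\|\nabla^2(f-f_*)\|$ are sufficiently small.*

**Proof.** For a symmetric $2\times2$ matrix $h$ with $h_{11}>0$, define
$$\varphi(z)=h_{11}z+\gamma_+\frac{h_{11}z^2+2h_{12}z+h_{22}}{\sqrt{1+z^2}},\qquad
T_h(z,\xi)=\Big(\frac{\varphi(z)-2\xi}{(1+\lambda)h_{11}},\ \frac{\varphi(z)}{2\lambda}-h_{12}\Big).$$
We first find an attracting fixed point of this map, and then show that the map describes two iterations of the algorithm.

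*The fixed point.* Take $z_*>0$ small, $h_{11}=1$ and $h_{22}=z_*$. The map has a fixed point $(z_*,\xi_*)$ if
$$(1+\lambda)z_*=(1-1/\lambda)\varphi(z_*)+2h_{12}.$$
This equation is linear in $h_{12}$, with coefficient $2+O(z_*)$, and its solution is $O(z_*)$. Call the resulting matrix $H$. It is positive definite, since $\det H=z_*-O(z_*^2)$.

The Jacobian of $T_H$ at the fixed point has trace $A$ and determinant $A/\lambda$, where
$$A=\frac{\varphi'(z_*)}{1+\lambda}=\frac1{1+\lambda}+O(z_*).$$
For small $z_*$ its eigenvalues are complex conjugates. Their squared modulus $A/\lambda$ is less than one, because $\lambda(1+\lambda)>1$. Hence, in a suitable norm, the fixed point is the centre of a closed ball $\mathcal B$ such that
$$T_H(\mathcal B)\subset\operatorname{int}\mathcal B,\qquad\text{and}\qquad z>0,\quad \frac{z^2}{1+z^2}<\eta\quad\text{on }\mathcal B. \tag{3.1}$$
In particular, $\tau\stackrel{\rm def}{=}\xi-\frac12\varphi(z)$ is negative and bounded away from zero on $\mathcal B$, for all $h$ near $H$.

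*The configuration.* Suppose that $\|\nabla^2f-H\|\le\sigma$ everywhere. Let $x$ be the iterate and $(u,v)$ a positively oriented orthonormal basis. Suppose also that
$$\mathcal Y=\{x,a,b\},\qquad a=x-ru,\qquad b=x+\gamma_+r\,\frac{zu+v}{\sqrt{1+z^2}},\qquad \Delta=\lambda r. \tag{3.2}$$
Define $c$ and $\xi$ by $\nabla f(x)=-c(u+r\xi v)$, and let $h$ be the matrix of $H/c$ in this basis. We assume that $(z,\xi)\in\mathcal B$, that $(c,h)$ is close to $(1,H)$, and that $r$ and $\sigma$ are small. The symbol $\approx$ means equality up to $O(r+\sigma)$, uniformly under these assumptions.

Dividing $f$ by $c$ does not affect the iterates, so we compute with $c=1$, in the basis $(u,v)$. If a linear model with gradient $g$ interpolates $f$ at $x$ and $x+s$, then $e=g-\nabla f(x)$ satisfies
$$e^Ts=\tfrac12s^Ths+O(\sigma\|s\|^2). \tag{3.3}$$

*The first iteration.* Applying (3.3) at $a$ and $b$ gives $e_1/r\approx-\frac12h_{11}$ and $e_2/r\approx\frac12\varphi(z)$. The step direction $u'$ therefore makes an angle $\psi$ with $u$, where $\psi/r\approx\tau$. Since $\rho=1+O(r)$, the point $x'=x+r'u'$ is accepted, where $r'=\lambda r$. The point $b$ is discarded because $\gamma_+>1$, and the radius becomes $\gamma_+r'$.

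The angle from $u$ to $-\nabla f(x')$, divided by $r$, is $\approx\xi-\lambda h_{12}$. Subtracting $\psi/r$ and dividing by $\lambda$, we find that the quantities attached to $(x',u',r')$ satisfy
$$\xi'\approx\frac{\varphi(z)}{2\lambda}-h_{12},\qquad c'=c\,(1+O(r)),\qquad h'=h+O(r). \tag{3.4}$$

*The second iteration.* The set $\{x',x,a\}$ is poised because $\psi\ne0$. For its model, (3.3) gives
$$e_1/r\approx-\tfrac12h_{11},\qquad (e_1\cos\psi+e_2\sin\psi)/r\approx\tfrac12\lambda h_{11}.$$
Thus $e_2\approx(1+\lambda)h_{11}/(2\tau)<0$ and $-g\approx(1,-e_2)$. The step direction is $(z'u'+v')/\sqrt{1+z'^2}$, where
$$z'\approx\frac{-2\tau}{(1+\lambda)h_{11}}. \tag{3.5}$$
By (3.4) and (3.5), $(z',\xi')\approx T_h(z,\xi)$, so $(z',\xi')\in\operatorname{int}\mathcal B$.

Per unit length, the achieved reduction is $\approx z'/\sqrt{1+z'^2}$ and the predicted reduction is $\approx\sqrt{1+z'^2}/z'$. By (3.1), the step is rejected. The farthest point from $x'$ is $a$, at distance $(1+\lambda+O(r^2))r$. This exceeds the step length $\gamma_+\lambda r$, because $\gamma_+\lambda\le2\lambda<1+\lambda$. Hence $a$ is replaced, and we recover (3.2) with primed quantities. In both iterations the model gradient, before division by $c$, has norm at least $c(1-O(r))$.

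*Conclusion.* The values of $r$ decrease geometrically. By (3.4), the total drift of $(c,h)$ is $O(r_0)$, where $r_0$ is the first value. If $\sigma$ and $r_0$ are small and $(c,h)$ starts close enough to $(1,H)$, the cycle therefore repeats forever. The iterates converge and $c$ stays near one, which gives the stated behaviour. These conditions hold for $f_*(x)=\frac12x^THx$, the coordinate basis, $z=z_*$ and $x_0=-H^{-1}(1,r_0\xi_*)^T$.

Now perturb $f_*$ and the data. The first two iterations involve only poised sets and strict inequalities, so their decisions persist and their outcome varies continuously. That outcome automatically has the form (3.2), with $r=\Delta_0$. For small perturbations it satisfies the conditions above. □

The theorem covers, for example, $(\gamma_+,\gamma_-)=(1.5,0.5)$ and $(2,0.4)$. If $\gamma_+^2>1+2\lambda$, it also holds when distances are measured from $x_{k+1}$, since $b$ is then the farthest point from $x'$ for small $z$. Note that $\ell_b(x')=O(r)$, so any rule with finite $q$ would have kept $b$ once $r$ was small.

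## 4 The complete algorithm

We will show that rule R($q$) with $1<q<\infty$ forces the model gradient to become small. To conclude that the true gradient is small too, we add a criticality test, as Scheinberg and Toint do. Fix a poised set $\mathcal Z$ in the unit ball with $0\in\mathcal Z$.

> **Algorithm 2: Weighted exchanges with a criticality test**
>
> **Step 0: Initialization.** As in Algorithm 1. A tolerance $0<\epsilon\le\min[1,\Delta_{\max}]$ is also given. Set $\delta=\epsilon$.
>
> **Step 1: Criticality test.** If $\|g_k\|<\epsilon$, *rebuild*: set $\mathcal Y_k=x_k+\delta\mathcal Z$ and $\Delta_k=\delta$, and recompute the model. Stop if the new gradient also satisfies $\|g_k\|<\epsilon$.
>
> **Step 2: Trust-region iteration.** Perform Steps 1 and 2 of Algorithm 1. If the model has just been rebuilt and the iteration is unsuccessful, halve $\delta$.
>
> **Step 3: Exchange.** Apply rule R($q$). Increase $k$ by one and return to Step 1.

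Between rebuilds this is Algorithm 1. No Lagrange polynomial is maximized over a region, and the radius update takes no account of the geometry. For small $\epsilon$, both examples of Section 3 apply to Algorithm 2 with the corresponding rule.

## 5 Convergence and complexity

We begin with the self-correction property, which needs no assumption on $f$. For a poised set $\mathcal Y$, a centre $x$ and a radius $\Delta$, put
$$s=\max[q,d],\qquad \omega=\max\Big[1,\max_{y\in\mathcal Y}\frac{\|y-x\|}{\Delta}\Big],\qquad
\kappa_0(\mathcal Y,x,\Delta)=\frac{N!\,\Delta^\nu}{V(\mathcal Y)}\Big(\frac{\omega N}{\gamma_-}\Big)^{sN}.$$
The number $\kappa_0$ depends on its arguments only through $(\mathcal Y-x)/\Delta$, and it is at least one by (2.3). Also put
$$\Theta=\max[N,\Lambda]\;\gamma_+^{\nu}\,\big(eN\gamma_-^{-N-1}\big)^{s}.$$

**Theorem 5.1** *Let $0\le q<\infty$. Consider $K$ iterations of Algorithm 1 with rule R($q$), where the trial points are arbitrary points of the trust regions and the iterations are declared successful or unsuccessful arbitrarily. Then*
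$$\prod_{k=0}^{K-1}\max[1,w_k]\le\kappa_0(\mathcal Y_0,x_0,\Delta_0)\,\Theta^K. \tag{5.1}$$

**Proof.** Regard each insertion as creating a new point, so that at most $N+K$ points occur. The *age* $A(y)$ of a point is the number of sets among $\mathcal Y_0,\dots,\mathcal Y_{K-1}$ that contain it. Each set has $N$ members, so
$$\sum_yA(y)=NK. \tag{5.2}$$
Define $\Omega(y)=\max[1,\|y-x_{k+1}\|/\Delta_k]$ if $y$ is discarded at iteration $k$, and $\Omega(y)=\max[1,\|y-x_K\|/\Delta_K]$ if $y\in\mathcal Y_K$.

A point that first appears in $\mathcal Y_i$, with $i\ge1$, lies within $\Delta_{i-1}$ of $x_i$. At iteration $j$ the centre moves by at most $\Delta_j$, and $\Delta_j\le\Delta_{j+1}/\gamma_-$. Writing $A=A(y)$, we obtain
$$\Omega(y)\le(A+1)\gamma_-^{-A-1}\le\frac N{\gamma_-}\,e^{A/N}\gamma_-^{-A}.$$
For a point of $\mathcal Y_0$, the same bound holds with the extra factor $\omega$ of the initial set. Multiplying these bounds and using (5.2) gives
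$$\prod_y\Omega(y)\le\Big(\frac{\omega N}{\gamma_-}\Big)^N\big(eN\gamma_-^{-N-1}\big)^K. \tag{5.3}$$

Let $\mathcal E$ be the set of iterations with an exchange. By (2.2) and (2.6), the volumes telescope. Applying (2.3) to $\mathcal Y_K$, we get
$$\prod_{k\in\mathcal E}w_k=\frac{V(\mathcal Y_K)}{V(\mathcal Y_0)}\prod_{y\text{ discarded}}\Omega(y)^q
\le\frac{N!\,\Delta_K^\nu}{V(\mathcal Y_0)}\prod_y\Omega(y)^s. \tag{5.4}$$
Finally, $\max[1,w_k]\le Nw_k$ for $k\in\mathcal E$, and $\max[1,w_k]\le\Lambda$ otherwise. Since $\Delta_K\le\gamma_+^K\Delta_0$, (5.3) and (5.4) yield (5.1). □

For any $M>1$, the long-run proportion of iterations with $w_k\ge M$ is thus at most $\log\Theta/\log M$. We next show that a failure at a small radius has a large score. This is where $q>1$ is needed, together with the following assumptions.

**A1:** $f$ is differentiable on $\mathbb R^n$, and $\nabla f$ is Lipschitz continuous with constant $L$.

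**A2:** $f(x)\ge\kappa_{\rm low}$ for all $x$.

**A3:** $1+\|H_k\|\le\kappa_{\rm H}$ for every model used to compute a trial point.

Assumption A3 holds automatically for linear models. From now on,
$$1<q<\infty,\qquad \alpha=\min[1,q-1],\qquad 0<\epsilon\le\min[1,\Delta_{\max}].$$
Constants may depend on $n$, $L$, $\kappa_{\rm H}$, $f(x_0)-\kappa_{\rm low}$, the starting data and the algorithmic parameters, but not on $\epsilon$.

**Lemma 5.2** *Under A1–A3 there is $\kappa_{\rm w}>0$ such that, in either algorithm, every unsuccessful iteration with $\|g_k\|\ge\epsilon$ and $\Delta_k\le\epsilon/\kappa_{\rm H}$ satisfies*
$$\max[1,w_k]\ge\kappa_{\rm w}\,\epsilon\,\Delta_k^{-\alpha}.$$

**Proof.** Since $f(x_k)\le f(x_0)$, A1 and A2 give
$$\|\nabla f(x_k)\|\le G\stackrel{\rm def}{=}\sqrt{2L(f(x_0)-\kappa_{\rm low})}.$$
Every evaluated point $y$ lies within $D=\max[\Delta_{\max},\max_{y'\in\mathcal Y_0}\|y'-x_0\|]$ of some iterate. Hence
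$$|f(y)-f(x_k)|\le E\stackrel{\rm def}{=}f(x_0)-\kappa_{\rm low}+GD+\tfrac12LD^2.$$
Use Taylor's bound when $\|y-x_k\|\le1$, and the last two estimates otherwise. With $\kappa_{\rm T}=\max[\frac12L,E+G]$, this gives
$$|R_{x_k}(y)|\le\kappa_{\rm T}\|y-x_k\|^{1+\alpha}.$$

At an unsuccessful iteration $x_{k+1}=x_k$. Since $R_{x_k}(x_k)=0$ and $1+\alpha\le q$, (2.4) implies
$$|f(x_k^+)-m_k(x_k^+)|\le\kappa_{\rm T}\Delta_k^{1+\alpha}\big(1+(N-1)w_k\big).$$
On the other hand, $\rho_k<\eta$ and (2.5) imply
$$f(x_k^+)-m_k(x_k^+)>(1-\eta)\kappa_{\rm C}\,\epsilon\,\Delta_k.$$
The result follows with $\kappa_{\rm w}=(1-\eta)\kappa_{\rm C}/(N\kappa_{\rm T})$. □

Failures at small radii are therefore too rare to offset the expansions. To make this precise, call a sequence of consecutive iterations a *stretch* if $\|g_k\|\ge\epsilon$ throughout and no rebuild occurs, except possibly at the start of the first iteration. In that case, the data of the first iteration are taken after the rebuild.

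**Lemma 5.3** *Under A1–A3 there are constants $\kappa_\Delta,\kappa_1>0$ with the following property. Let $\Delta_\epsilon=\kappa_\Delta\epsilon^{1/\alpha}$. Every stretch $i,\dots,i+K-1$ of either algorithm satisfies*
$$K\le\kappa_1\Big[\frac{f(x_i)-f(x_{i+K})}{\epsilon^{1+1/\alpha}}+\Big|\log\frac{\Delta_i}{\Delta_\epsilon}\Big|+\log\kappa_0(\mathcal Y_i,x_i,\Delta_i)+1\Big]. \tag{5.5}$$

**Proof.** Put $a=\log\gamma_+$, $b=-\log\gamma_-$, $M=\Theta^{2(1+b/a)}$ and
$$\kappa_\Delta=\min\big[1/\kappa_{\rm H},\,(\kappa_{\rm w}/M)^{1/\alpha}\big].$$
Then $\Delta_\epsilon\le\epsilon/\kappa_{\rm H}\le\Delta_{\max}$. Write $J=|\log(\Delta_i/\Delta_\epsilon)|$. Let $U_0$ count the unsuccessful iterations with $\Delta_k\le\Delta_\epsilon$, and $U_1$ the other unsuccessful ones. Let $S_0$ count the successful iterations with $\gamma_+\Delta_k\le\gamma_-\Delta_\epsilon$, and $S_1$ the other successful ones.

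Lemma 5.2 and Theorem 5.1 give $M^{U_0}\le\kappa_0\Theta^K$. Since $\Theta\ge e$,
$$(1+b/a)\,U_0\le\tfrac12(K+\log\kappa_0). \tag{5.6}$$
By (2.5), the iterations counted by $S_1$ satisfy
$$S_1\,\eta\kappa_{\rm C}\frac{\gamma_-}{\gamma_+}\,\epsilon\Delta_\epsilon\le f(x_i)-f(x_{i+K}). \tag{5.7}$$

The quantity $\log\max[\Delta_k,\gamma_-\Delta_\epsilon]$ falls by $b$ at each iteration counted by $U_1$. It rises only at those counted by $S_1$, and then by at most $a$. Thus
$$b\,U_1\le a\,S_1+J+b. \tag{5.8}$$
Similarly, $\log\min[\Delta_k,\Delta_\epsilon]$ rises by $a$ at each iteration counted by $S_0$. It falls only at unsuccessful iterations, and then by at most $b$. Thus $aS_0\le b(U_0+U_1)+J$, and
$$K=S_0+S_1+U_0+U_1\le S_1+(1+b/a)(U_0+U_1)+J/a .$$
Substituting (5.6), moving $K/2$ to the left, and using (5.8) and (5.7) proves (5.5). □

In particular, no stretch is infinite. This gives a conclusion for the method with no geometry steps at all.

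**Corollary 5.4** *Under A1–A3, Algorithm 1 with rule R($q$), $1<q<\infty$, either stops with $g_k=0$ or satisfies $\liminf_k\|g_k\|=0$.*

By Section 3, this conclusion can fail for every $q\le1$ and for $q=\infty$. We now turn to the true gradient.

**Theorem 5.5** *Suppose that A1–A3 hold and $1<q<\infty$. There are constants $\kappa_2$ and $\kappa_{\rm Z}$ such that Algorithm 2 stops after at most*
$$\kappa_2\,\epsilon^{-\max\{2,\;q/(q-1)\}}$$
*evaluations of $f$, at a point where $\|\nabla f(x_k)\|\le(1+\kappa_{\rm Z})\epsilon$.*

**Proof.** The Lagrange polynomials of $x_k+\delta\mathcal Z$ are translates and dilates of those of $\mathcal Z$, and $|R_{x_k}|\le\frac12L\delta^2$ within distance $\delta$ of $x_k$. By (2.4), a rebuilt model therefore satisfies
$$|f(x_k^+)-m_k(x_k^+)|\le\kappa_{\rm Z}\delta^2,\qquad\|\nabla f(x_k)-g_k\|\le\kappa_{\rm Z}\delta,\qquad\|H_k\|\le\kappa_{\rm Z}, \tag{5.9}$$
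where $\kappa_{\rm Z}$ depends only on $L$ and $\mathcal Z$. As $\delta\le\epsilon$, this proves the gradient bound at termination.

Let $\mu=\min[1/\kappa_{\rm H},(1-\eta)\kappa_{\rm C}/\kappa_{\rm Z}]$. If a rebuild does not stop the algorithm and $\delta\le\mu\epsilon$, then (2.5) and (5.9) show that the iteration is successful. Hence $\delta\ge\frac12\mu\epsilon$ throughout, and $\delta$ is halved at most $\log_2(2/\mu)$ times. Every other non-terminal rebuild is followed by a decrease of at least $\frac12\eta\kappa_{\rm C}\mu\epsilon^2$. There are thus $O(\epsilon^{-2})$ rebuilds, each costing $N-1$ evaluations.

The rebuilds divide the run into stretches. For a stretch that begins with a rebuild, $\kappa_0=\kappa_0(\mathcal Z,0,1)$ and $\Delta_i\in[\frac12\mu\epsilon,\epsilon]$. The last three terms in (5.5) are then
$$O\big(1+(1/\alpha-1)\log(1/\epsilon)\big)=O(\epsilon^{1-1/\alpha}).$$
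For the initial stretch they are $O(1+\log(1/\epsilon))$. The decreases in $f$ sum to at most $f(x_0)-\kappa_{\rm low}$. Summing (5.5) over all stretches gives $O(\epsilon^{-1-1/\alpha})$ iterations, each with one trial evaluation. Finally, $1+1/\alpha=\max\{2,q/(q-1)\}$. □

The proof does not use the reason for a rebuild. Assumption A3 can therefore be dropped if one also rebuilds whenever $\|H_k\|$ exceeds a fixed bound, since (5.9) controls the rebuilt Hessians.

For $q<2$, the exponent $1+1/\alpha$ is the one familiar for objectives whose gradient is only $\alpha$-Hölder continuous (see Cartis, Gould and Toint, 2017). Our last result shows that the rule can impose this slower rate on a smooth objective.

**Theorem 5.6** *Let $1<q\le2$, $n=2$, $d=1$, $\gamma_+=2$, $\gamma_-=\frac12$, $\Lambda\ge3$, $\Delta_0=1$ and $\Delta_{\max}\ge4$, and let $\eta,\kappa_{\rm C}\in(0,1)$. There are $x_0$, $\mathcal Y_0$ and $c>0$ such that the following holds for every small $\epsilon$. For some smooth $f$ and some trial points satisfying (2.5), Algorithm 2 performs at least $c\,\epsilon^{-q/(q-1)}$ initial iterations, all with $\|\nabla f(x_k)\|\ge1$. The function satisfies A1 and A2 with $L$ and $f(x_0)-\kappa_{\rm low}$ independent of $\epsilon$.*

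**Proof.** Choose $\beta\in(0,1)$ with $\sqrt{1-\beta^2}\ge\kappa_{\rm C}$. Let $\chi$ be smooth and compactly supported, with $\chi(t)=-t$ on $[-1,1]$. Take
$$f(t,z)=\chi(\epsilon t)+\frac\beta\pi\sin\frac{\pi z}\beta,\qquad x_0=(0,0),\qquad\mathcal Y_0=\{x_0,(-\tfrac12,0),(0,\beta)\}.$$
All interpolation points will lie on the lines $z=0$ and $z=\beta$, with $|t|\le1/\epsilon$. The model is then always $-\epsilon t$, so no rebuild occurs. On both lines $\|\nabla f\|\ge1$.

Let $\Delta_{\min}$ be the smallest number $2^j$, $j\in\mathbb Z$, with $\Delta_{\min}^{q-1}\ge7^q\epsilon/\beta$. Take $\epsilon\le\beta/28$ small enough that $\Delta_{\min}\le1$.

Suppose that the set is $\{x,p,y\}$, where $x$ is the iterate, $p=x-(r,0)$ with $r>0$, and $y$ lies on the other line, not ahead of $x$. Call the position *standard* if $\Delta=2r$. We use three moves, each of which satisfies (2.5).

*Move S.* Take the step $(\Delta,0)$, which has $\rho=1$. At the trial point, $\ell_y=0$, $\ell_p=-\Delta/r$ and $\ell_x=1+\Delta/r$. Hence
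$$w(p)=w(x)(1+r/\Delta)^{q-1}>w(x).$$
The point $p$ is discarded, and the new position is standard with radius $2\Delta$.

*Move F.* Suppose that $\Delta\in\{r,2r\}$, $\Delta_{\min}\le\Delta\le4$ and $\|y-x\|\le7$. Take the step $\Delta(\sqrt{1-4\epsilon^2},\pm2\epsilon)$, tilted towards the other line. The sine term rises by at least $\epsilon\Delta$, so the step is rejected. At the trial point $\ell_y=2\epsilon\Delta/\beta$ and $|\ell_p|\le(\Delta+7\ell_y)/r$. Therefore
$$w(p)\le2(1+14\epsilon/\beta)\le3,\qquad w(y)\le2\cdot7^q\epsilon\Delta^{1-q}/\beta\le2 .$$
The set is unchanged and the radius is halved.

*Move C.* From a standard position with radius 1, step to the point $x'=x+(\sqrt{1-\beta^2},\pm\beta)$ on the other line, and then to $x''=x'+(2,0)$. Both steps have $\rho=1$. At the first, $\ell_p=-\ell_x\ne0$ and $w(p)>w(x)$, so either $p$ or $y$ leaves. If $p$ leaves, the second step is a move S and discards $y$. If $y$ leaves, then at the second step $\ell_{x'}=1$ and $\ell_x=-\ell_p=4$, so $p$ is discarded. In both cases the result is $\{x'',x',x\}$, a standard position with radius 4.

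From a standard position with radius $\Delta$, the sequences S, FS and FFS lead to standard positions with radii $2\Delta$, $\Delta$ and $\Delta/2$. They advance the iterate by $\Delta$, $\Delta/2$ and $\Delta/4$, respectively. Starting with radius 1, we repeat the following cycle:

1. Perform C.
2. Repeat FFS until the radius is $\Delta_{\min}$.
3. Perform FS exactly $2/\Delta_{\min}$ times.
4. Repeat S until the radius is 1.

The four stages move the iterate by at most 3, 2, 1 and 1. After the first stage, the point on the other line is the iterate at which the cycle began. It therefore stays within distance 7, as move F requires.

At least $\lfloor(1/\epsilon-4)/7\rfloor$ cycles can be completed with all trial points in $|t|\le1/\epsilon$. Each contains at least $4/\Delta_{\min}$ iterations, and $\Delta_{\min}\le2(7^q\epsilon/\beta)^{1/(q-1)}$. The bound follows. □

## 6 Discussion

The weighted exchange rule is a self-correcting mechanism in its own right. Theorem 5.1 makes large scores rare for every finite exponent, and Lemma 5.2 shows that, when $q>1$, failures at small radii have large scores. Together they allow the classical radius update to replace the far and close tests of Scheinberg and Toint. Each example of Section 3 lacks one of these two ingredients.

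Theorem 5.1 also gives a meaning to Powell's exponent three. Suppose that $d=2$, $q\ge3$ and $\nabla^2f$ is Lipschitz continuous. Using the quadratic Taylor remainder at $x_{k+1}$ in (2.4) bounds $|f(x_k^+)-m_k(x_k^+)|$ by a constant times $\Delta_k^3\max[1,w_k]$. Along any run of Algorithm 1, the predictions are therefore third-order accurate in geometric mean.

Several limitations remain. The constant $\Theta$ is exponential in $N$ for fixed radius factors, although it is polynomial if $\gamma_\pm=1\pm O(1/N)$. We do not claim the dependence on $n$ that Chaudhry and Scheinberg (2025) obtain with geometry steps. The proofs use $\gamma_+>1$, and they use the floor in (2.6), which the formulae of Scheinberg and Toint do not have. Theorem 5.6 uses the freedom left by the Cauchy condition, and we do not know the worst case for exact steps when $1<q<2$. Nor do we know whether Theorem 3.1 extends to quadratic models or, in higher dimension, to all radius factors.
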